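\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb C}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\perm}{{\rm perm}}
\newcommand{\rot}{{\rm rot}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\hp}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Moment Tensor Potentials without redundancy:\\ an explicit basis in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear interatomic potentials expand the energy of an atom in polynomials that are invariant under rotations, reflections, and permutations of its neighbors. Shapeev proved that contractions of moment tensors span these polynomials. The contractions are, however, linearly dependent, and bases have so far been obtained by computation.

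This paper gives an explicit basis in three dimensions, for every number of atoms, body order, and degree. Each basis function is a single tree of pairwise couplings of moment tensors, prescribed by two combinatorial rules. A basis function of degree $D$ can be written down in time polynomial in $D$ and evaluated from the moments in $O(D^2)$ operations. The same rules give bases of the equivariant tensor-valued polynomials.
\end{abstract}

\section{Introduction}

Atomistic simulations of large systems rely on interatomic potentials fitted to quantum-mechanical data. A widely used choice is to write the energy of an atom as a linear combination of fixed functions of the positions of its neighbors. These functions should have the symmetries of the energy, they should be able to approximate any function with these symmetries, and they should be cheap to evaluate. They should also be linearly independent, since otherwise no amount of data determines the coefficients.

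The Moment Tensor Potentials (MTP) of Shapeev \cite{Shapeev} use contractions of the moment tensors of the neighborhood. The main theorem of \cite{Shapeev} states that these contractions span all invariant polynomials, with the reservation that the representation is not unique. The atomic cluster expansion (ACE) of Drautz \cite{Drautz} spans the same space with Clebsch--Gordan couplings and has the same defect: couplings that are independent for distinct moments become dependent when a moment is repeated.

Existing remedies are of two kinds. The first kind computes a basis. Dusson et al.\ \cite{Dusson} use a singular value decomposition, and Nigam, Pozdnyakov, and Ceriotti \cite{Nigam} combine recursive coupling with principal component analysis. Recent algorithms avoid the overcomplete set: Barthelemy et al.\ \cite{Barthelemy} compute the kernel of a matrix built from the Lie algebra, and Goff and Thompson \cite{GoffThompson} obtain orthonormal bases from a joint decomposition under rotations and permutations. The second kind seeks a rule that names the independent functions in advance. The closest work in this direction is by Goff, Sievers, Wood, and Thompson \cite{Goff}, who select couplings by means of recursion relations for Wigner symbols and conjecture that the selection is a basis. To our knowledge, no rule of this kind has been proved for all body orders.

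The question has a counterpart in classical invariant theory, where it asks for a linear basis of the joint invariants of several binary forms. Families of independent invariants and semi-invariants were constructed by Mulay \cite{Mulay}. The dimensions are given by differences of coefficients of Gaussian binomials. By iterating the identity of O'Hara and Zeilberger \cite{OHara,Zeilberger}, Pak, Panova, and Swanson \cite{PPS} showed that, for one form, these differences count certain marked trees. A single step of that identity matches a filtration of symmetric polynomials due to Feigin and Stoyanovsky \cite{FS}; see Ardonne, Kedem, and Stone \cite{AKS}.

Here we replace the spanning set of \cite{Shapeev}, in three dimensions, by an explicit basis (Theorem \ref{th:main}). No linear system is solved in its construction. Any one basis function is found in time polynomial in its degree, although the dimension of the space grows faster than any polynomial when the number of atoms is unrestricted (Theorem \ref{th:cost}). Two ingredients are borrowed: for a single repeated moment our index set is the set of marked trees of \cite{PPS}, and the proof uses the filtration of \cite{FS,AKS}. What is new is the rule that turns each index into one tree of couplings, and the proof that these trees form a basis.

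Section \ref{sec:background} fixes the notation and recalls the known spanning sets and bases. Section \ref{sec:basis} defines the new basis and proves the two theorems. Section \ref{sec:implementation} treats the cut-off radial functions used in practice.

\section{Invariant Polynomials}\label{sec:background}

Let $u=(u_1,\ldots,u_n)\in(\bbR^3)^n$ be the positions of the neighbors relative to a central atom. A potential $V(u)$ is subject to three conditions:
\begin{description}
\item[(R1)] $V$ is unchanged when $u_1,\ldots,u_n$ are permuted;
\item[(R2)] $V(Qu)=V(u)$ for all $Q\in O(3)$, where $Qu:=(Qu_1,\ldots,Qu_n)$;
\item[(R3)] $V$ is smooth and does not depend on atoms beyond a cut-off radius $R_\cut$.
\end{description}
We write $\bbP_\perm$ and $\bbP_\rot$ for the spaces of real polynomials in $u$ satisfying {\bf (R1)} and {\bf (R2)}, respectively. Condition {\bf (R3)} is left until Section \ref{sec:implementation}. Throughout, $\bbN=\{0,1,\ldots\}$, and the rank of a tensor is its number of indices.

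\subsection{Spanning Sets}

The moment tensors are
\[
M_{\mu,\nu}(u):=\sum_{i=1}^n |u_i|^{2\mu}u_i^{\otimes\nu},\qquad \mu,\nu\in\bbN .
\]
For a symmetric matrix $\alpha\in\bbN^{k\times k}$, let
\[
B_\alpha(u):=\sum_{\gamma\in\{1,\ldots,n\}^k}\ \prod_{1\le i\le j\le k}(u_{\gamma_i}\cdot u_{\gamma_j})^{\alpha_{ij}} .
\]
This is the full contraction of $k$ moment tensors in which the $i$-th tensor has $\mu=\alpha_{ii}$ and shares $\alpha_{ij}$ indices with the $j$-th. By \cite[Theorem 3.1]{Shapeev}, the $B_\alpha$ with $k\le n$ span $\bbP_\rot\cap\bbP_\perm$.

This spanning set is far from minimal. The invariants of degree at most $D$ form a space of dimension at most $\exp(CD^{3/4})$, uniformly in $n$ \cite{BDOT}. In contrast, for $n\ge D/3$ and large $D$, the cubic multigraphs alone give $\exp(cD\log D)$ matrices $\alpha$ of degree at most $D$ that are distinct up to relabelling.

\subsection{Known Bases}

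Explicit bases are known when one source of dependence is absent. If the dimension of space is large compared with the degree, the isomorphism classes of contraction graphs are independent \cite{BEW}. If {\bf (R1)} is dropped, standard monomial theory gives a basis of graphs in any dimension \cite{EH}. Similarly, in three dimensions, the successive Clebsch--Gordan couplings of pairwise distinct moments are independent \cite{Dusson}. The remaining difficulty is that of repeated moments in a fixed dimension.

\section{A Basis of Tree Contractions}\label{sec:basis}

\subsection{Representation with Coupling Schemes}\label{sec:schemes}

\subsubsection*{The harmonic moments and their couplings}

Let $\calH_\nu$ be the space of real symmetric traceless tensors of rank $\nu$ over $\bbR^3$. It has dimension $2\nu+1$ and is an absolutely irreducible representation of $SO(3)$. Denote by $\hp{T}$ the orthogonal projection of a tensor $T$ of rank $\nu$ onto $\calH_\nu$, and put
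\[
A_{\mu,\nu}(u):=\hp{M_{\mu,\nu}(u)} .
\]
For $S\in\calH_\nu$, $T\in\calH_{\nu'}$, and $0\le e\le 2\min(\nu,\nu')$, the \emph{coupling} $[S,T]_e\in\calH_{\nu+\nu'-e}$ is defined by
\begin{equation}\label{eq:coupling}
[S,T]_{2j}:=\hp{S_{i_1\ldots i_j I}\,T_{i_1\ldots i_j J}},
\qquad
[S,T]_{2j+1}:=\hp{\varepsilon_{lst}\,S_{s\,i_1\ldots i_j I}\,T_{t\,i_1\ldots i_j J}} .
\end{equation}
Here repeated indices are summed, $I$ and $J$ stand for the remaining indices, and $\varepsilon$ is the Levi-Civita tensor. Up to normalization, these are the Clebsch--Gordan products.

\subsubsection*{The basis polynomials $\Phi_\tau$}

A \emph{block} is a lexicographically sorted list $\beta=((\mu_1,\nu_1),\ldots,(\mu_k,\nu_k))$ of $k\ge1$ pairs in $\bbN^2\setminus\{(0,0)\}$, with repetitions allowed. Its length is $k$ and its degree is $\sum_i(2\mu_i+\nu_i)$. We describe how to couple the tensors $A_{\mu_i,\nu_i}$ of a block into a single tensor.

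The construction passes through a sequence of states. A \emph{state} $\Sigma$ consists of
\begin{itemize}
\item a list $X_1,\ldots,X_r$ of tensor expressions, of ranks $\rho_1,\ldots,\rho_r$;
\item a symmetric matrix $g\in\bbN^{r\times r}$ with zero diagonal, such that the \emph{free ranks}
\[
p_i:=\rho_i-\sum_{j}g_{ij}
\]
are nonnegative;
\item a division of the list into intervals, called \emph{classes}, such that permuting the members of a class changes neither the list nor $g$.
\end{itemize}
The entry $g_{ij}$ plays the part of $\alpha_{ij}$: it counts contractions that are reserved for the moment when $X_i$ and $X_j$ meet. The initial state $\Sigma_\beta$ has $X_i=A_{\mu_i,\nu_i}$ and $g=0$, and its classes are the maximal runs of equal pairs.

To \emph{fuse} $X_i$ and $X_j$ with \emph{excess} $e$, where $0\le e\le2\min(p_i,p_j)$, means to replace them by the single expression
\[
[X_i,X_j]_{2g_{ij}+e}
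\]
and to give it the entry $g_{il}+g_{jl}$ with each other $X_l$. The new expression has free rank $p_i+p_j-e$, and the other free ranks do not change.

To a state with $r\ge2$ we apply one of two moves.
\begin{description}
\item[(A)] Suppose that some class has $m\ge2$ members. Take the first such class, and let $p$ be the free rank of its members. Choose a partition $\lambda_1\ge\ldots\ge\lambda_\ell\ge1$ of $m$ with $\ell\le p+1$. Cut the class into consecutive groups of sizes $\lambda_1,\ldots,\lambda_\ell$, and fuse each group from left to right with excess $0$. Then, for $a\ne b$, add $\min(\lambda_a,\lambda_b)$ to the entry of $g$ between the results of the $a$-th and the $b$-th group. The results of groups of equal size form a new class, and the other classes are kept.

\item[(B)] Suppose that every class has one member. Choose $0\le e\le2\min(p_1,p_2)$ and fuse $X_1$ and $X_2$ with excess $e$. The result forms a class by itself.
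\end{description}
After move {\bf (A)}, the result of the $a$-th group has free rank
\begin{equation}\label{eq:free}
p_a(\lambda):=\lambda_a\,p-\sum_{b\ne a}\min(\lambda_a,\lambda_b)\ \ge\ \lambda_a(p+1-\ell),
\end{equation}
with equality for $a=\ell$. Thus $\ell\le p+1$ says exactly that all new free ranks are nonnegative, and both moves lead to a state. Each move decreases $r+\sum_ip_i$, so the process stops at $r=1$.

A sequence $\tau$ of moves leading from $\Sigma$ to a state with $r=1$ is called a \emph{scheme} for $\Sigma$. Its rank $L(\tau)$ is the rank of the final expression. A scheme for a block $\beta$ is a scheme for $\Sigma_\beta$, and we denote its final expression by $\Phi_\tau(u)$. This is an $\calH_{L(\tau)}$-valued polynomial, homogeneous of the degree of $\beta$.

We give three examples, each with a block that repeats one moment $A=A_{\mu,\nu}$. For two copies of $A$, one chooses $\lambda=(1,1)$ some number $j\le\nu$ of times, and then $\lambda=(2)$. This produces $[A,A]_{2j}$ for $0\le j\le\nu$. The odd couplings, which vanish, are never generated.

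For three copies with $\nu=2$, the possible first moves lead to the following expressions:
\[
\begin{array}{lll}
\lambda=(3): & [[A,A]_0,A]_0 & \text{of rank } 6,\\[2pt]
\lambda=(2,1): & [[A,A]_0,A]_{2+e},\quad e=0,1,2, & \text{of ranks } 4,3,2,\\[2pt]
\lambda=(1,1,1): & [[A,A]_2,A]_4={\rm tr}\,A^3 & \text{of rank } 0.
\end{array}
\]
Together they have $13+9+7+5+1=35$ components, which is the number of cubic monomials in the five components of $A$.

For four copies with $\nu=3$, only the first moves $(2,2)$ and $(1,1,1,1)$ can end in rank $0$. They give
\[
\big[[A,A]_0,[A,A]_0\big]_{12}
\qquad\text{and}\qquad
\big[[[A,A]_2,A]_4,A\big]_6 .
\]
These two functions replace the seven scalars obtained by coupling four tensors of rank $3$ one after another. Note that the shape of the tree depends on the scheme.

\subsubsection*{Unique representability}

\begin{theorem}\label{th:main}
Let $n\ge1$, and let $\tau$ run over the schemes for all blocks of length at most $n$.
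\begin{itemize}
\item[(i)] The constant $1$ and the $\Phi_\tau$ of rank $0$ and even degree form a basis of $\bbP_\rot\cap\bbP_\perm$. If such a $\Phi_\tau$ comes from a block of length $k$, then it is a rational linear combination of polynomials $B_\alpha$ of the same degree with $\alpha\in\bbN^{k\times k}$.
\item[(ii)] For each $L\in\bbN$, the $\Phi_\tau$ of rank $L$, together with $1$ if $L=0$, form a basis of the space of permutation invariant, $SO(3)$-equivariant polynomial maps $(\bbR^3)^n\to\calH_L$.
\end{itemize}
\end{theorem}

Part (i) contains the three-dimensional case of \cite[Theorem 3.1]{Shapeev} and makes the representation unique. The schemes do not depend on $n$, so the basis for $n$ atoms is a truncation of one fixed list. The proof is given in Section \ref{sec:proof}. Before that, we estimate the cost of using the basis.

\subsection{Complexity Estimate}\label{sec:cost}

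\begin{theorem}\label{th:cost}
Let $\beta$ be a block of degree at most $D$, and let $0\le L\le D$.
\begin{itemize}
\item[(i)] The number of schemes of rank $L$ for $\beta$ can be computed with a number of bit operations polynomial in $D$. So can the scheme occupying any given position in a fixed ordering of these schemes.
\item[(ii)] With tabulated coefficients, all $A_{\mu,\nu}(u)$ with $2\mu+\nu\le D$ can be computed in $O(nD^3+D^5)$ arithmetic operations. After that, each $\Phi_\tau(u)$ takes $O(D^2)$ operations.
\end{itemize}
\end{theorem}

The proof uses a counting formula that is established in Proposition \ref{prop:iso} below. Let
\[
\chi_{m,p}(q):=q^{-mp}\binom{m+2p}{m}_{\!q}
\]
be the centered Gaussian binomial, with $\chi_{0,p}:=1$ for all $p$ and $\chi_{m,p}:=0$ for $p<0<m$. Then the number of schemes of rank $L$ for a state $\Sigma$ is
\begin{equation}\label{eq:count}
\text{the coefficient of $q^L$ in}\quad (1-q^{-1})\prod\chi_{m,p}(q).
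\end{equation}
The product is over the classes of $\Sigma$, with $m$ the size of a class and $p$ its free rank.

\begin{proof}[Proof of Theorem \ref{th:cost}]
Steps 1 and 2 prove (i), and Step 3 proves (ii).

\medskip\noindent
{\it Step 1.} In move {\bf (A)}, specify $\lambda$ by choosing in turn the multiplicities of the parts $m,m-1,\ldots,1$. Initially $r+\sum_ip_i\le2D$, so a scheme has at most $2D$ moves. It is therefore a sequence of $O(D^2)$ choices, each from $O(D)$ integers. Order the schemes lexicographically. If we can count the schemes of rank $L$ that extend any initial sequence of choices, then we can find the scheme in a given position one choice at a time. Between moves, this count is \eqref{eq:count}.

\medskip\noindent
{\it Step 2.} Within move {\bf (A)}, suppose that the parts larger than $j$ have been chosen, that there are $t$ of them, and that their sum is $s$. By \eqref{eq:free}, a group of size $j$ will have free rank $j(p+1-t)-(m-s)$, whatever the later choices are. Define $R(0,s,t):=1$ for $s=m$, $R(0,s,t):=0$ for $s\ne m$, and
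\[
R(j,s,t):=\sum_{i\ge0,\ s+ij\le m}\chi_{i,\ j(p+1-t)-(m-s)}\ R(j-1,s+ij,t+i).
\]
The required count is \eqref{eq:count} with the factors of the classes not yet chosen replaced by $R(j,s,t)$. Partitions with more than $p+1$ parts contribute zero, because they have a negative free rank.

There are $O(D^3)$ triples $(j,s,t)$. The free ranks sum to at most $D$, we have $\chi_{m,p}(1)\le3^{mp}$ for $p\ge0$, and there are at most $2^D$ partitions to sum over. Hence the Laurent polynomials involved have $O(D)$ terms and coefficients of $O(D)$ bits. The Gaussian binomials themselves are obtained from Pascal's recursion. This proves (i).

\medskip\noindent
{\it Step 3.} The sums over atoms of all monomials of degree at most $D$ take $O(nD^3)$ operations. Each of the $O(D^3)$ components of the $A_{\mu,\nu}$ is a linear combination of $O(D^2)$ of these sums.

Use in each complexified $\calH_\nu$ a basis of eigenvectors of the rotations about one axis. The weights are distinct, so a coupling sends a pair of basis vectors to a multiple of one basis vector. It therefore costs $O((2\nu+1)(2\nu'+1))$ operations. This is $O(D'D'')$, where $D',D''\ge1$ are the degrees in $u$ of the two coupled expressions. Let $D_1,\ldots,D_k$ be the degrees of the moments in $\beta$. Every two leaves of the coupling tree first meet at exactly one node, so the products $D'D''$ sum to $\sum_{i<j}D_iD_j\le D^2/2$.
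\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first show that the moments may be treated as independent variables up to degree $n$. This part is standard.

\begin{lemma}\label{lem:differences}
Let $\psi$ be a map from a set to $\bbR^N$ whose components are linearly independent. Let $F$ be a polynomial on $\bbR^N$ of degree at most $n$. If $F(\psi(x_1)+\ldots+\psi(x_j))=0$ for all $0\le j\le n$ and all $x_1,\ldots,x_j$, then $F=0$.
\end{lemma}
\begin{proof}
Suppose that $F\ne0$ has degree $k$, and let $\hat F$ be the symmetric $k$-linear form of its top-degree part. Then
\[
k!\,\hat F(\psi(x_1),\ldots,\psi(x_k))=\sum_{I\subset\{1,\ldots,k\}}(-1)^{k-|I|}F\Big(\sum_{i\in I}\psi(x_i)\Big)=0 .
\]
The vectors $\psi(x)$ span $\bbR^N$, so $\hat F=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:moments}
Every element of $\bbP_\perm$ is, in exactly one way, a polynomial of degree at most $n$ in the variables $A_{\mu,\nu}\in\calH_\nu$, $(\mu,\nu)\ne(0,0)$.
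\end{lemma}
\begin{proof}
By the decomposition into spherical harmonics, the components of $|x|^{2\mu}\hp{x^{\otimes\nu}}$, $(\mu,\nu)\ne(0,0)$, in bases of the $\calH_\nu$ form a basis of the polynomials on $\bbR^3$ that vanish at $0$. An atom placed at $0$ contributes nothing to these moments. Uniqueness thus follows from Lemma \ref{lem:differences}.

For existence, note that $\bbP_\perm$ is spanned by the sums $\sum_\gamma\prod_{a=1}^k w_a(u_{\gamma_a})$, where $k\le n$, the $w_a$ are nonconstant monomials, and $\gamma$ runs over the tuples of distinct indices. Such a sum differs from $\prod_{a=1}^k\sum_i w_a(u_i)$ by sums of the same kind with smaller $k$. Induction on $k$ completes the proof.
\end{proof}

Next we pass from tensors to polynomials in one variable. Let
\[
\omega(z):=\big(1-z^2,\ {\rm i}(1+z^2),\ 2z\big),
\qquad\text{so that}\qquad
\omega(z)\cdot\omega(w)=-2(z-w)^2 .
\]
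We use the following classical fact. The map $S\mapsto S\cdot\omega(z)^{\otimes\nu}$ identifies the complexification $\calH^\bbC_\nu$ with the polynomials in $z$ of degree at most $2\nu$, that is, with the dehomogenized binary forms of order $2\nu$. It takes the action of $SO(3)$ to the usual action of $SU(2)$, for which the bracket $z-w$ is invariant. A tensor product of spaces $\calH^\bbC_\nu$ is then a space of polynomials with one variable for each factor.

The next lemma is the familiar description of a transvectant as a leading coefficient on the diagonal. We regard a coupling as a linear map $[\,\cdot\,]_e$ on the tensor product.

\begin{lemma}\label{lem:leading}
Let $0\le e\le2\min(\nu,\nu')$. There is $c=c(\nu,\nu',e)\ne0$ such that
\[
[f]_e(z)=c\,h(z,z)
\]
whenever $f\in\calH^\bbC_\nu\otimes\calH^\bbC_{\nu'}$ has the form $f(z,w)=(z-w)^eh(z,w)$ with a polynomial $h$.
\end{lemma}
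\begin{proof}
The map $[\,\cdot\,]_e$ is equivariant. To see that it is nonzero, let $s$, $t$, $x$ be the values of $\omega$ at three distinct points. By \eqref{eq:coupling}, the contraction of $[s^{\otimes\nu},t^{\otimes\nu'}]_e$ with $x^{\otimes(\nu+\nu'-e)}$ is a product of powers of $s\cdot t$, $s\cdot x$, $t\cdot x$, and $\det(x,s,t)$. None of these vanishes, since $\det(x,s,t)^2=2(s\cdot t)(s\cdot x)(t\cdot x)$.

Let $K_e$ be the subspace of polynomials divisible by $(z-w)^e$. The map $f\mapsto h(z,z)$ from $K_e$ to $\calH^\bbC_{\nu+\nu'-e}$ is equivariant and onto, with kernel $K_{e+1}$. The quotients $K_e/K_{e+1}$ are therefore irreducible and pairwise nonisomorphic. Hence a nonzero equivariant map from the tensor product to $\calH^\bbC_{\nu+\nu'-e}$ vanishes on $K_{e+1}$ but not on $K_e$. Schur's lemma gives the result.
\end{proof}

We now recall how a symmetric polynomial is described by its restrictions to diagonals. Fix $m$ and $p$, and let $\calS_{m,p}$ be the space of symmetric polynomials in $m$ variables of degree at most $2p$ in each. For a partition $\lambda$ of $m$ with $\ell$ parts, let $\varphi_\lambda$ substitute $y_1$ for the first $\lambda_1$ variables, $y_2$ for the next $\lambda_2$, and so on. Order the partitions lexicographically and put
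\[
\Gamma_\lambda:=\{f\in\calS_{m,p}:\ \varphi_\kappa f=0\text{ for all }\kappa>\lambda\},
\qquad
\Delta_\lambda:=\prod_{a<b}(y_a-y_b)^{2\min(\lambda_a,\lambda_b)} .
\]
Let $\calS_\lambda$ consist of the polynomials in $y_1,\ldots,y_\ell$ that have degree at most $2p_a(\lambda)$ in $y_a$ and are symmetric in variables with equal $\lambda_a$. By \eqref{eq:free}, $\calS_\lambda=0$ if $\ell>p+1$.

The following lemma and its method of proof come from \cite{FS} and \cite[Section 3.4]{AKS}. We include the proof because we need the bounds on the degrees.

\begin{lemma}\label{lem:diagonals}
$\varphi_\lambda(\Gamma_\lambda)=\Delta_\lambda\calS_\lambda$.
\end{lemma}
\begin{proof}
{\it Step 1: the inclusion $\subset$.} Let $f\in\Gamma_\lambda$ and $a<b$. Make the substitution in all groups except the $b$-th, and call the variables of that group $x_1,\ldots,x_{\lambda_b}$. If we also set $x_c=y_a$, the pattern of equal variables is a partition $\kappa$. It has the same parts exceeding $\lambda_a+1$ as $\lambda$, and one more part equal to $\lambda_a+1$. Hence $\kappa>\lambda$, and the result vanishes identically.

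Differentiate this identity with respect to $y_a$. By symmetry, the $\lambda_a+1$ partial derivatives that appear are equal, so $\partial f/\partial x_c$ also vanishes at $x_c=y_a$. Thus $\prod_c(x_c-y_a)^2$ divides the partly substituted polynomial, and $(y_a-y_b)^{2\lambda_b}$ divides $\varphi_\lambda f$. It follows that $\Delta_\lambda$ divides $\varphi_\lambda f$. The quotient has the required symmetry. It has the required degrees because $\varphi_\lambda f$ has degree at most $2p\lambda_a$ in $y_a$.

\medskip\noindent
{\it Step 2: a lift.} Let $\ell\le p+1$ and $h\in\calS_\lambda$. Index the $m$ variables by the boxes of the Young diagram, as $z_{a,c}$ with $1\le c\le\lambda_a$, and put $z_{a,\lambda_a+1}:=z_{a,1}$. Define
\[
E:=\prod_{a<b}\ \prod_{c=1}^{\lambda_b}(z_{a,c}-z_{b,c})(z_{a,c+1}-z_{b,c}),
\]
so that $\varphi_\lambda E=\Delta_\lambda$. The degree of $E$ in each variable is at most $2(\ell-1)\le2p$, and
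\[
\sum_{c=1}^{\lambda_a}\big(2p-\deg_{z_{a,c}}E\big)=2p_a(\lambda).
\]
In each monomial of $h$ we can therefore distribute the power of $y_a$ among the variables of row $a$ so as to obtain a polynomial $\tilde h$ for which $\varphi_\lambda\tilde h=h$ and $E\tilde h$ has degree at most $2p$ in each variable. Let $f\in\calS_{m,p}$ be the sum of $E\tilde h$ over all permutations of the variables.

\medskip\noindent
{\it Step 3: the restrictions of the lift.} Let $\kappa\ge\lambda$. Up to a positive factor, $\varphi_\kappa f$ is a sum over the colorings of the boxes with $\kappa_a$ boxes of color $a$, where $y_a$ is substituted in the boxes of color $a$. Consider a coloring on which $E$ does not vanish.

Boxes in one column have different colors. Since $\kappa_1\ge\lambda_1$, we get $\kappa_1=\lambda_1$, and color $1$ occurs once in each column $c$, say in row $a(c)$. The factors $z_{a,c+1}-z_{b,c}$ force $a(1)\le\ldots\le a(\lambda_1)$. Row $a(\lambda_1)$ has length $\lambda_1$, and hence so has row $a(1)$. If these two rows were different, the factor with $c=\lambda_1$ that joins the first box of row $a(1)$ to the last box of row $a(\lambda_1)$ would vanish. So color $1$ fills one row of maximal length.

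After this row is removed, the factors of $E$ among the other rows form the polynomial $E$ of the partition $(\lambda_2,\ldots,\lambda_\ell)$. By induction, $\kappa=\lambda$ and every color fills a row. Each coloring of this kind permutes rows of equal length and contributes $\Delta_\lambda h$. Therefore $f\in\Gamma_\lambda$, and $\varphi_\lambda f$ is a positive multiple of $\Delta_\lambda h$.
\end{proof}

To iterate Lemma \ref{lem:diagonals}, one would like to divide by $\Delta_\lambda$ and restrict again. Division is not a coupling, so we keep the factor instead and record its exponents in the matrix $g$. By Lemma \ref{lem:leading}, the shifted order $2g_{ij}+e$ removes each recorded factor at the moment when its two variables are merged.

For a state $\Sigma$, let $\calH(\Sigma):=\calH^\bbC_{\rho_1}\otimes\ldots\otimes\calH^\bbC_{\rho_r}$, with variables $z_1,\ldots,z_r$. Let $\calS(\Sigma)$ be the space of polynomials that have degree at most $2p_i$ in $z_i$ and are symmetric within each class. Put
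\[
J_g:=\prod_{i<j}(z_i-z_j)^{2g_{ij}},
\qquad
\calW(\Sigma):=J_g\,\calS(\Sigma)\subset\calH(\Sigma).
\]
A move from $\Sigma$ to $\Sigma'$ defines an equivariant linear map $\calH(\Sigma)\to\calH(\Sigma')$, obtained by applying its couplings to the corresponding factors. A scheme $\tau$ defines the composition $C_\tau:\calH(\Sigma)\to\calH^\bbC_{L(\tau)}$ of such maps.

\begin{proposition}\label{prop:iso}
For every state $\Sigma$, the map
\[
(C_\tau)_\tau:\ \calW(\Sigma)\to\bigoplus_\tau\calH^\bbC_{L(\tau)},
\]
where $\tau$ runs over the schemes for $\Sigma$, is an isomorphism. The number of schemes of rank $L$ is given by \eqref{eq:count}.
\end{proposition}
\begin{proof}
We use induction on $r+\sum_ip_i$. For $r=1$ the map is the identity. Let $r\ge2$.

\medskip\noindent
{\it Step 1: one fusion.} Suppose that fusing $X_i$ and $X_j$ with excess $e$ changes $g$ into $g'$. Let $h$ have degree at most $2p_l$ in each $z_l$ and be divisible by $(z_i-z_j)^e$. Then $J_gh$ is divisible by $(z_i-z_j)^{2g_{ij}+e}$. Applying Lemma \ref{lem:leading} with the other variables as parameters, we see that the fusion acts by
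\begin{equation}\label{eq:fusion}
J_g\,h\ \longmapsto\ c\,J_{g'}\cdot\frac{h}{(z_i-z_j)^e}\bigg|_{z_j=z_i},
\end{equation}
where $c\ne0$ does not depend on $h$.

\medskip\noindent
{\it Step 2: one move.} We claim that the available moves $T_s:\calH(\Sigma)\to\calH(\Sigma_s)$, $s=1,\ldots,N$, can be numbered so that there is a chain of subspaces
\[
\calW(\Sigma)=U_1\supset\ldots\supset U_{N+1}=0
\]
with
\begin{equation}\label{eq:chain}
T_s(U_s)=\calW(\Sigma_s),\qquad U_s\cap\ker T_s=U_{s+1}.
\end{equation}

For move {\bf (B)}, order the moves by increasing $e$. Attach to $e$ the space of all $J_gh$ with $h\in\calS(\Sigma)$ divisible by $(z_1-z_2)^e$. The quotient $h/(z_1-z_2)^e$ is an arbitrary polynomial of degrees at most $2p_1-e$, $2p_2-e$, $2p_3,\ldots,2p_r$. Its restriction to $z_2=z_1$ is an arbitrary polynomial of degrees at most $2(p_1+p_2-e)$, $2p_3,\ldots,2p_r$. The restriction vanishes exactly when $h$ is divisible by $(z_1-z_2)^{e+1}$, which for $e=2\min(p_1,p_2)$ means $h=0$. So \eqref{eq:chain} follows from \eqref{eq:fusion}.

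For move {\bf (A)}, write $\calS(\Sigma)=\calS_{m,p}\otimes\calS'$, where $\calS'$ accounts for the other classes. Order the partitions decreasingly, and attach to $\lambda$ the space $J_g\,(\Gamma_\lambda\otimes\calS')$. Let $g'$ be the matrix after the groups have been fused, and $g''$ the matrix after the numbers $\min(\lambda_a,\lambda_b)$ have been added. Then $J_{g''}=J_{g'}\Delta_\lambda$. By \eqref{eq:fusion} with $e=0$, the move sends $J_gh$ to $c\,J_{g'}\,\varphi_\lambda h$ with a constant $c\ne0$. By Lemma \ref{lem:diagonals}, the image of the space attached to $\lambda$ is
\[
J_{g'}\Delta_\lambda\,(\calS_\lambda\otimes\calS')=J_{g''}\,(\calS_\lambda\otimes\calS'),
\]
which is the space $\calW$ of the new state. The kernel is the space attached to the next partition. The chain starts with $\Gamma_{(m)}=\calS_{m,p}$, and it ends in $0$ because $\varphi_{(1,\ldots,1)}$ is injective. If $\lambda$ has more than $p+1$ parts, then $\varphi_\lambda(\Gamma_\lambda)=0$, so the chain does not drop at $\lambda$ and this partition can be omitted. This proves the claim.

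\medskip\noindent
{\it Step 3: all moves.} Let $0\ne f\in\calW(\Sigma)$, and choose $s$ with $f\in U_s\setminus U_{s+1}$. By \eqref{eq:chain}, $T_sf$ is a nonzero element of $\calW(\Sigma_s)$. By induction, $C_{\tau'}T_sf\ne0$ for some scheme $\tau'$ for $\Sigma_s$. Hence $(C_\tau)_\tau$ is injective. It is bijective because, by \eqref{eq:chain} and induction,
\[
\dim\calW(\Sigma)=\sum_s\dim\calW(\Sigma_s)=\sum_\tau(2L(\tau)+1).
\]

\medskip\noindent
{\it Step 4: the count.} Under the rotations about the third axis, suitably oriented, $z^i\in\calH^\bbC_\nu$ has weight $i-\nu$. Since $\deg J_g=\sum_i(\rho_i-p_i)$, the weight of $J_gh$ for homogeneous $h$ is $\deg h-\sum_ip_i$. The monomial symmetric polynomials in $\calS_{m,p}$ correspond to the partitions in an $m\times2p$ rectangle, so the character of $\calW(\Sigma)$ is $\prod\chi_{m,p}(q)$. By the isomorphism, it also equals $\sum_\tau(q^{-L(\tau)}+\ldots+q^{L(\tau)})$. Subtracting the coefficient of $q^{L+1}$ from that of $q^L$ gives \eqref{eq:count}.
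\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We start with (ii). By Lemma \ref{lem:moments}, a permutation invariant polynomial map $V:(\bbR^3)^n\to\calH_L$ is a unique $\calH_L$-valued polynomial of degree at most $n$ in the $A_{\mu,\nu}$. Split this polynomial into parts that are homogeneous in each $A_{\mu,\nu}$. This gives a unique representation
\[
V(u)=V_0+\sum_{\beta}V_\beta\big(A_{\mu_1,\nu_1}(u)\otimes\ldots\otimes A_{\mu_k,\nu_k}(u)\big).
\]
Here $V_0$ is a constant, $\beta$ runs over blocks of length at most $n$, and $V_\beta$ is a linear map on the space $\calW_\beta\subset\calH_{\nu_1}\otimes\ldots\otimes\calH_{\nu_k}$ of tensors that are symmetric within each class. The moments are equivariant. By uniqueness, $V$ is therefore equivariant if and only if $V_0$ is invariant and every $V_\beta$ is equivariant.

The complexification of $\calW_\beta$ is $\calW(\Sigma_\beta)$, and the maps $C_\tau$ are real. Proposition \ref{prop:iso} thus gives an equivariant isomorphism $\calW_\beta\to\bigoplus_\tau\calH_{L(\tau)}$. By Schur's lemma, the $C_\tau$ with $L(\tau)=L$ form a basis of the equivariant linear maps $\calW_\beta\to\calH_L$. Since $\Phi_\tau=C_\tau(A_{\mu_1,\nu_1}\otimes\ldots\otimes A_{\mu_k,\nu_k})$, part (ii) follows.

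The group $O(3)$ is generated by $SO(3)$ and $-I$, and $-I$ multiplies $\Phi_\tau$ by $(-1)^{\deg\Phi_\tau}$. This gives the basis in (i).

It remains to expand its elements in the $B_\alpha$. For a scheme of rank $0$ and even degree, the orders of the couplings add up to the even number $\sum_i\nu_i$. So $\varepsilon$ occurs an even number of times. A product of two tensors $\varepsilon$ is a determinant of Kronecker deltas, and each projection $\hp{\,\cdot\,}$ is a rational combination of products of Kronecker deltas. Hence $\Phi_\tau$ is a rational combination of full contractions of $M_{\mu_1,\nu_1},\ldots,M_{\mu_k,\nu_k}$. Contracting two indices of one $M_{\mu,\nu}$ gives $M_{\mu+1,\nu-2}$, so each of these contractions is a $B_\alpha$ with $\alpha\in\bbN^{k\times k}$.
\end{proof}

The proof of Proposition \ref{prop:iso} does not change if the ranks are allowed to be half-integers, $\calH^\bbC_\nu$ is read as the space of binary forms of order $2\nu$, and $[\,\cdot\,]_e$ as the $e$-th transvectant. The two moves therefore also give a linear basis, made of iterated transvectants, of the joint invariants and covariants of any system of binary forms.

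\section{Practical Implementation}\label{sec:implementation}

Polynomials have no cut-off. To meet {\bf (R3)}, one replaces $|u_i|^{2\mu}$ by $f_{\mu,\nu}(|u_i|)$, where the radial functions $f_{\mu,\nu}$ are smooth on $(0,\infty)$ and vanish beyond $R_\cut$ \cite[Section 4]{Shapeev}. We mark the resulting moments and contractions with a tilde. The pair $(0,0)$ is now allowed in a block, because $\tilde A_{0,0}$ is not constant. The schemes need no change: they depend only on the ranks in a block and on which of its entries are equal.

\begin{proposition}
Suppose that for each $\nu$ the functions $f_{\mu,\nu}$ are linearly independent. Consider $1$ and the $\tilde\Phi_\tau$ of rank $0$ for the blocks of length at most $n$ with even $\sum_i\nu_i$. These functions are linearly independent on the set of neighborhoods with at most $n$ atoms. If, in addition,
\begin{equation}\label{eq:closed}
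r^2f_{\mu,\nu}(r)\in{\rm Span}\{f_{\mu',\nu-2}(r)\}_{\mu'}\qquad\text{for all $\mu$ and all }\nu\ge2,
\end{equation}
then they form a basis of the span of the $\tilde B_\alpha$ with $0\le k\le n$.
\end{proposition}
\begin{proof}
The components of $f_{\mu,\nu}(|x|)\hp{x^{\otimes\nu}}$ are linearly independent on $\bbR^3\setminus\{0\}$. By the proof of Theorem \ref{th:main}, the listed expressions form a basis of the $O(3)$-invariant polynomials of degree at most $n$ in independent variables $\tilde A_{\mu,\nu}\in\calH_\nu$. By Lemma \ref{lem:differences}, they remain independent as functions of the neighborhood.

A symmetric tensor is an equivariant linear function of the traceless parts of itself and of its iterated traces. Under \eqref{eq:closed}, each $\tilde M_{\mu,\nu}$ is thus an equivariant linear function of the $\tilde A_{\mu',\nu'}$. So $\tilde B_\alpha$ is an invariant polynomial of degree $k$ in these variables and lies in the span of the listed functions. Conversely, $\tilde\Phi_\tau$ expands in the $\tilde B_\alpha$ as in the proof of Theorem \ref{th:main}, with \eqref{eq:closed} used for the traces.
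\end{proof}

The radial functions in the numerical experiments of \cite{Shapeev} are obtained by orthonormalizing $r^{\mu-\nu-2}(R_\cut-r)^2$ for each $\nu$, and they satisfy both assumptions. Several chemical species can be handled by letting $f_{\mu,\nu}$ depend on the species of the neighbor, since Lemma \ref{lem:differences} holds on any set.

The precomputation then consists of choosing the blocks and listing their schemes of rank $0$. Formula \eqref{eq:count} tells in advance whether a move can be completed to such a scheme. The evaluation consists of computing the moments and applying the couplings along each tree.

\section{Conclusion}

In three dimensions, the spanning theorem for moment tensor potentials has been strengthened to an explicit basis theorem. The basis (1) is given by the same two rules for all numbers of atoms, body orders, and degrees, (2) covers tensor-valued properties and cut-off radial functions, and (3) can be generated and evaluated one function at a time at polynomial cost.

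The result has three limitations. The proof identifies harmonic tensors with binary forms, so it says nothing about dimensions above three, where the spanning theorem of \cite{Shapeev} still holds. Each $\Phi_\tau$ is a single tree of couplings but in general a combination of several $B_\alpha$, and we do not know an explicit basis consisting of individual $B_\alpha$. Finally, we make no claim of orthogonality and have not studied the conditioning of the basis in a fit.

\end{document}
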